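# The Exact Capacity of Fixed-Horizon Primal–Dual Penalty Methods for the High-Dimensional Kissing Number Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many points a first-order primal–dual penalty method can separate by a fixed acute angle on the sphere of $\mathbb R^n$, when $n\to\infty$ and the number of iterations is fixed but arbitrary. The methods start from $p$ independent uniform points and take safeguarded gradient steps with preset momentum coefficients. The multiplier of each constraint is any bounded continuous function of that constraint's history that vanishes while the constraint has stayed far from active. Let $p$ be $\alpha n$ times the classical volume bound. We prove that (i) the normalized rounded $\ell_1$ penalty left by each method has a deterministic limit and (ii) the infimum of these limits is the value of a stochastic control problem. This gives a sharp threshold $\alpha_*$, independent of the angle, with $2e\le\alpha_*\le32(\sqrt2-1)$. Above $\alpha_*$, the limiting penalty is bounded away from zero over all such methods. Below it, one of them yields a feasible configuration after a least-squares correction of each point and the deletion of $o(p)$ points.

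**Key words:** Primal–dual methods; Penalty function methods; Kissing number problem; Spherical codes; Mean-field limit; Stochastic control.

**Mathematical Subject Classification:** 90C26; 52C17; 60K35; 93E20

## 1 Introduction

Let $S$ be the unit sphere of $\mathbb R^n$ and fix $c\in(0,1)$. We study the problem

$$(P)\qquad\text{find } x\in S^p\ \text{ such that }\ \langle x_i,x_j\rangle\le c\ \text{ for all } i\ne j.$$

Its solutions are spherical codes, and for $c=1/2$ they are kissing configurations. Burachik, Kaya and Price [4] attacked the kissing number problem with a rounded $\ell_1$ penalty in which every constraint has its own weight, updated from its own violations. From random starting points they found markedly better configurations than a standard solver did. Their convergence theory requires global solutions of the subproblems, so it does not say how far local steps with individual weights can go.

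Let $\sigma_n$ be the normalized measure of a cap $\{y\in S:\langle y,e\rangle\ge c\}$. The volume bound of Chabauty, Shannon and Wyner gives codes of size $1/\sigma_n$. A factor of order $n$ was gained in [10], with a better constant in [9], and a factor $(\frac12-o(1))n\log n$ in [5]. We therefore take

$$p=\lfloor\alpha n/\sigma_n\rfloor$$

and ask which values of $\alpha$ are within reach.

We answer this for the class in Definition 2.2: uniformly random start, a number of iterations independent of $n$, preset coefficients, and bounded continuous multiplier rules. It contains the scheme of [4] when the weights are capped, the step sizes are preset, the rounding widths have order $1/n$, and each subproblem receives finitely many gradient steps. There are three results.

1. *An exact description of every method in the class.* As $n\to\infty$, the distribution of the constraint values is given by a recursion for a single constraint (Theorem 4.1). This holds for every $\alpha$.

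2. *The smallest penalty that any weighting rule in the class can reach.* It equals the value of a control problem for one Brownian motion (Theorem 5.1(I)).

3. *A sharp threshold for feasibility.* There is a constant $\alpha_*\in[2e,\,32(\sqrt2-1)]$, the same for all $c$, above which every method in the class fails. Below it, some method solves $(P)$ after one local correction and $o(p)$ deletions (Theorem 5.1(II)–(III)).

In particular, no choice of weights lets these methods reach the codes of [5]. We obtain no new lower bound on kissing numbers; the threshold is algorithmic.

Mean-field equations for particles in infinite dimension were derived by nonrigorous methods in [1, 13]. Manacorda and Zamponi [14] applied them to gradient descent on soft spheres and estimated its jamming density numerically. Theorem 4.1 is a rigorous discrete-time counterpart on the sphere, and we know of no earlier proof of such a limit. Our $\alpha$ corresponds to the scaled density of that literature, whose predicted dynamical glass transition is at about $4.8$ [13, 17]. The lower bound $2e\approx5.44$ lies beyond it.

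The closest rigorous work concerns one vector constrained by one Gaussian matrix. It includes El Alaoui and Sellke [8], Montanari and Zhou [16], and thresholds for perceptron models announced by Huang, Sellke and Sun. We borrow Gaussian conditioning from [2, 3], the comparison of all first-order methods from [6], and orthogonal increments steered by stochastic control from [7, 15, 18]. The additional difficulty in $(P)$ is that exponentially many vectors interact, and every constraint is shared by two of them.

Section 2 defines the methods and establishes their local geometry. Section 3 studies the control problem. Section 4 proves the mean-field limit. Section 5 constructs nearly optimal methods and proves the main theorem, and Section 6 lists what remains open.

## 2 Basic Facts and Definitions

Throughout, $n\to\infty$ while $c$, $\alpha$ and the method are fixed. Constants $C$ may depend on these and change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(n)}$. We write $[t]_+=\max\{t,0\}$.

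Let $y_1,\dots,y_p$ be independent and uniform on $S$. With $\kappa=c/(1-c^2)$, the scaled *slack* of a constraint is

$$h_{ij}(x):=\kappa n\,(c-\langle x_i,x_j\rangle),\qquad h_{ij}:=h_{ij}(y).$$

Let $\nu_n$ be $p/n$ times the density of $h_{12}$. The density of $\langle y_1,y_2\rangle$ is proportional to $(1-t^2)^{(n-3)/2}$. Expanding its concave logarithm at $c$ gives

$$\nu_n(h)\to\alpha e^h,\qquad \nu_n(h)\le Ce^h. \tag{1}$$

### 2.1 The methods

**Definition 2.1** *For $w\ge0$, the rounded penalty of [4] is $\gamma(t,w)=0$ for $t\le0$, $t^2/(2w)$ for $0<t<w$, and $t-w/2$ for $t\ge w$. Put $\Gamma(h):=\gamma(-h,w)$ and*

$$\mathcal P_w(x):=\frac1{np}\sum_{i\ne j}\Gamma(h_{ij}(x)).$$

**Definition 2.2** *A* method *consists of the following data, independent of $n$: an integer $T$, a number $R$, and, for $0\le t<T$,*

- *reals $a_{t0},\dots,a_{tt}$ with sum $1$;*
- *a bounded continuous $\psi_t:\mathbb R^{t+1}\to\mathbb R$ that vanishes when all its arguments are at least $R$.*

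*Starting from $x^0=y$, it computes*

$$\lambda^t_{ij}=\psi_t\big(h_{ij}(x^0),\dots,h_{ij}(x^t)\big),$$

$$\tilde x_i=\sum_{s\le t}a_{ts}x_i^s-\frac1{cn}\sum_{j\ne i}\lambda_{ij}^t\big(x_j^t-\langle x_i^t,x_j^t\rangle x_i^t\big),\qquad x_i^{t+1}=\tilde x_i/|\tilde x_i|.$$

*As a safeguard, $x_i$ stays in place if this move is undefined or longer than $n^{-1/3}$.*

**Remark 2.1** For $w>0$, a gradient step on $S^p$ for the Lagrangian $\sum_{i<j}u_{ij}\gamma(-h_{ij}(x),w)$, with step size $\tau/(\kappa cn^2)$, has $\lambda_{ij}=\tau u_{ij}\gamma'(-h_{ij}(x),w)$. The capped subgradient update $u_{ij}\leftarrow\min\{\bar u,\,u_{ij}+s\gamma(-h_{ij}(x),w)\}$ makes $u_{ij}$ a bounded continuous function of past slacks. Hence every finite preset schedule of these two operations is a method.

We measure displacements by $\delta_i=\ell(x_i-y_i)$, where $\ell=\sqrt{\kappa cn}$. Put $t_{ij}=\langle y_i,y_j\rangle$ and $g_{ij}=-(\ell/c)(y_j-t_{ij}y_i)\in y_i^\perp$. Direct expansion gives

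$$h_{ij}(x)=h_{ij}+\langle g_{ij},\delta_i\rangle+\langle g_{ji},\delta_j\rangle+\frac{t_{ij}}{2c}\big(|\delta_i|^2+|\delta_j|^2\big)-\frac{\langle\delta_i,\delta_j\rangle}c. \tag{2}$$

With $t'_{ij}=\langle x_i^t,x_j^t\rangle$, it also gives

$$\ell(\tilde x_i-y_i)=\sum_sa_{ts}\delta_i^s+\frac1n\sum_j\lambda^t_{ij}\Big(g_{ij}+\frac{t'_{ij}\delta_i^t-\delta_j^t+\ell(t'_{ij}-t_{ij})y_i}{c}\Big). \tag{3}$$

Here $\ell|t'_{ij}-t_{ij}|\le|\delta_i^t|+|\delta_j^t|$. When (3) is bounded, the safeguard is inactive and $\delta_i^{t+1}$ equals the projection of (3) onto $y_i^\perp$, up to $O(1/\ell)$.

### 2.2 Local geometry

Call $i,j$ *neighbours* if $h_{ij}\le n^{3/4}$. The safeguard limits every change of slack to $O(n^{2/3})$, so other pairs never interact. The mean degree is $e^{O(n^{3/4})}$.

Let $\mathbb T$ be the following random tree. Its root $0$ is uniform on $S$. The children of each vertex form an independent Poisson process, of intensity $p$ times the uniform measure, on the cap of its possible neighbours. Methods run on $\mathbb T$ with interactions along edges only.

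**Lemma 2.1** *(a) The ball of any fixed radius about point $1$ in the neighbour graph can be coupled with the corresponding ball of $\mathbb T$ so that they agree w.o.p.*

*(b) Let $\Phi(i,j)\ge0$ be a function of $\mathbb T$ and a directed edge that does not refer to the root. Then $\mathbb E\sum_{j\sim0}\Phi(0,j)=\mathbb E\sum_{j\sim0}\Phi(j,0)$. Independent marks may be added to vertices and edges.*

**Proof** (a) Fix $\varepsilon>0$ with $(c+\varepsilon)^2+2\varepsilon<c$, and explore breadth first. Only $e^{o(n)}$ points are met, w.o.p. The undiscovered points remain independent and uniform outside the caps already explored.

Suppose that all discovered pairs have inner product at most $c+\varepsilon$. Let $v\ne v'$ be discovered and let $u$ be uniform in the cap of $v$. Concentration on the sphere gives $\langle u,v\rangle\le c+\varepsilon$ and $\langle u,v'\rangle\le(c+\varepsilon)^2+\varepsilon$ w.o.p. Thus the supposition persists, no cycle appears, and earlier caps cover an exponentially small fraction of each new cap. Each binomial count is also within $e^{-\Omega(n)}$ of its Poisson counterpart in total variation. Summing these errors proves (a).

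(b) By the Mecke equation [12, Theorem 4.1], each side is $p$ times the integral of $\Phi$ over two independent trees whose roots are neighbours and are joined by an edge. □

By (b) and Cauchy–Schwarz, a property that holds w.o.p. at the root also holds w.o.p. at all its neighbours. Give each edge the *cost* $\omega_{ij}=1+[h_{ij}]_+$. For a set $J$ of neighbours of the root, put $\omega(J)=\sum_{j\in J}\omega_{0j}$.

**Lemma 2.2** *There is $\varepsilon_0>0$ such that the following hold w.o.p.*

*(a) For every integer $L\ge0$, at most $Cne^L$ neighbours have $h_{0j}\le L$.*

*(b) If $\omega(J)\le3\varepsilon_0n$, then $\frac12\sqrt n|\lambda|\le|\sum_J\lambda_jg_{0j}|\le2\sqrt n|\lambda|$ for all $\lambda\in\mathbb R^J$.*

*(c) For every $J$ and $\lambda$, $\ |\sum_J\lambda_jg_{0j}|^2\le C(n+\omega(J))|\lambda|^2$.*

*(d) If $\theta>0$ and $|d|\le M$, the set $J=\{j:|\langle g_{0j},d\rangle|\ge\theta\omega_{0j}\}$ satisfies $\omega(J)\le C'n$ and $\sum_J\langle g_{0j},d\rangle^2\le C'n|d|^2$, where $C'=C'(\theta,M)$.*

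**Proof** Part (a) follows from (1) and Poisson tail bounds.

Given the slacks, the $g_{0j}$ have independent uniform directions, and w.o.p. their lengths lie between $0.9\sqrt n$ and $1.1\sqrt n$. By [19, Theorem 5.58], the singular values of $k\le n-1$ independent uniform unit vectors in $\mathbb R^{n-1}$ lie within $C\sqrt{k/n}+u$ of $1$, except with probability $2e^{-u^2n/C}$. So for small $\varepsilon_0$, a given $J$ violates (b) with probability at most $2e^{-c_0n}$, with $c_0$ absolute. For $\beta\ge2$, part (a) bounds the number of these sets by

$$e^{3\beta\varepsilon_0n}\prod_j(1+e^{-\beta\omega_{0j}})\le\exp(3\beta\varepsilon_0n+Cne^{-\beta}).$$

Taking $\beta$ large and then $\varepsilon_0$ small proves (b).

For (c), split $J$ into at most $1+\omega(J)/(\varepsilon_0n)$ sets covered by (b). For (d), the transpose of (c) gives

$$\theta^2\sum_J\omega_{0j}^2\le\sum_J\langle g_{0j},d\rangle^2\le C(n+\omega(J))|d|^2,$$

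while (a) gives $\omega(J)\le C_Ln+L^{-1}\sum_J\omega_{0j}^2$. Take $L$ large. □

**Lemma 2.3** *There is $M$ such that, w.o.p., $|\delta_0^t|\le M$ for $t\le T$ and $\omega(\{j:\lambda_{0j}^t\ne0\})\le Mn$ for $t<T$.*

**Proof** Assume the displacement bound up to time $t$. It then holds at all neighbours too. Let $\hat\delta_j^s$ be the displacement of a child $j$ when the method runs on its subtree alone. That subtree is a copy of $\mathbb T$, so w.o.p. $|\hat\delta_j^s|\le M$ for all $j$ and $s\le t$. Put

$$\xi_j=\max_{s\le t}|\langle g_{j0},\hat\delta_j^s\rangle|\,\mathbf 1\{|\hat\delta_j^s|\le M\}.$$

The subtrees are independent, and each has a law invariant under rotations fixing its root. Hence the $\xi_j$ are conditionally independent and uniformly sub-Gaussian. By (1) and the exponential formula for Poisson processes, $\mathbb E\exp\omega(\{j:\xi_j\ge\omega_{0j}/4\})\le e^{Cn}$. This set therefore has cost $O(n)$ w.o.p.

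Suppose $\lambda^t_{0j}\ne0$, and let $s\le t$ be the first time with $h_{0j}(x^s)<R$. The edge has exerted no force before time $s$, so $\delta_j^s=\hat\delta_j^s$. By (2), one of the following holds:

$$h_{0j}\le C,\qquad \xi_j\ge\omega_{0j}/4,\qquad |\langle g_{0j},\delta_0^s\rangle|\ge\omega_{0j}/4.$$

Lemma 2.2(a),(d) shows that these edges have total cost $O(n)$. Lemma 2.2(c) now bounds (3), and hence $\delta_0^{t+1}$, with a larger $M$. □

## 3 The Limiting Control Problem

Let $B$ be a standard Brownian motion on $[0,q]$. Let $\mu$ be the product of $\alpha e^h\,dh$ and the law of $B$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. Let $E_t$ denote conditional expectation given $h$ and $(B_s)_{s\le t}$. Put

$$W=h+q/2+B_q.$$

A Gaussian integration shows that $h+t/2+B_t$ has distribution $\alpha e^h\,dh$ under $\mu$ for every $t$.

**Definition 3.1** *A pair $(q,F)$, with $q\ge0$ and $F\in L^2(\mu)$, is* admissible for $\alpha$ *if*

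$$\|F\|^2\le2q,\qquad\|F-E_tF\|^2\le2(q-t)\quad(0\le t\le q). \tag{4}$$

*Define*

$$V_w(\alpha):=\inf_{(q,F)\text{ admissible}}\int\Gamma(W+F)\,d\mu,$$

$$\alpha_*:=\sup\{\alpha:\text{ some admissible pair has }W+F\ge0\}.$$

Here $W$ represents the slack after an undirected displacement, and $F$ represents what the multipliers gain. For fixed $q$ the problem is convex. Neither $V_w$ nor $\alpha_*$ depends on $c$.

**Remark 3.1** Admissibility passes to smaller $\alpha$. Replacing $F(h,B)$ by $F(h-\eta,B)$ raises a lower bound on $W+F$ by $\eta$ and gives a pair admissible for $\alpha e^{-\eta}$. Finally, the horizon can be increased by any $q'$ without changing the distribution of $W+F$. To do so, apply $F$ to $h+q'/2+B_{q'}$ and the increments of $B$ after time $q'$.

**Lemma 3.1** *If $\alpha>\alpha_*$, then $V_w(\alpha)>0$.*

**Proof** Suppose that $\int\Gamma(W+F)\,d\mu\to0$ along admissible pairs. Their horizons are bounded away from zero, since $q\to0$ forces $\|F\|\to0$.

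Fix $\eta>0$. Let $\tau$ be the first time the continuous martingale $X_t=E_t(W+F)$ is at most $-\eta$. Since $\Gamma$ is convex, Doob's inequality gives $\mu(\tau\le q)\to0$. Put $F'=\max\{X_{\tau\wedge q},-\eta\}-W$. Its Itô integrand is that of $F$ before $\tau$, and is $-1$ afterwards. Therefore

$$\|F'-E_tF'\|^2\le(2+\mu(\tau\le q))(q-t).$$

We have $E_0F'=E_0F$ unless $X_0<-\eta$, in which case $E_0F<E_0F'=-\eta-h-q/2$. Hence

$$(E_0F')^2\le(E_0F)^2+[-h]_+^2\mathbf 1\{X_0<-\eta\},$$

and so $\|F'\|^2\le(2+o(1))q$. Thus $(q,F')$ is admissible for $(1-o(1))\alpha$, and $W+F'\ge-\eta$. Remark 3.1 gives $\alpha_*\ge\alpha e^{-\eta}$. Letting $\eta\to0$ yields a contradiction. □

**Proposition 3.1** $\ 2e\le\alpha_*\le32(\sqrt2-1)$.

**Proof** *Lower bound.* Let $\xi$ be Brownian motion with drift $1/2$, driven by $B$, reflected at $0$, and started at $\xi_0=\log(1+e^{h+1})$. Under $\mu$, $\xi_0$ has distribution $\alpha e^{\xi-1}d\xi$ on $[0,\infty)$, which is invariant for this process.

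The function $U(\xi)=\xi-1+e^{-\xi}$ satisfies $U\ge0$, $U'(0)=0$ and $U'+U''=1$. By Itô's formula, $U(\xi_q)=W+F$, where

$$F=U(\xi_0)-h-\int_0^qe^{-\xi_t}dB_t.$$

Now $\|e^{-\xi_t}\|^2=\alpha/e$. Also $U(\xi_0)-h\in L^2(\mu)$, because it is $O(e^{-h})$ as $h\to\infty$ and $O(|h|)$ as $h\to-\infty$. Thus $\|F-E_tF\|^2=\alpha(q-t)/e$ and $\|F\|^2=C+\alpha q/e$. If $\alpha<2e$, then (4) holds for large $q$.

*Upper bound.* Let $(q,F)$ be admissible with $W+F\ge0$. By Remark 3.1 we may let $q\to\infty$. For $G=[-W]_+$ we have $2\alpha=\|G\|^2\le\int GF\,d\mu$.

Let $\varphi_s$ and $k_s$ be the Itô integrands of $F$ and $G$ at time $q-s$. Then $k_s=-E_{q-s}\mathbf 1\{W<0\}$. With $N,N'$ independent standard normal variables,

$$\|k_s\|^2=\alpha e^{-s/2}\,\mathbb Ee^{\sqrt s\min(N,N')}=\alpha\,\mathbb P(2N^2>s).$$

It follows that $\int_0^\infty e^{s/8}\|k_s\|^2ds=8\alpha(\sqrt2-1)$. It also follows that $\|E_0G\|^2=\alpha\int_q^\infty\mathbb P(2N^2>s)\,ds$, which is exponentially small in $q$.

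Integration by parts and (4) give $\int_0^qe^{-s/8}\|\varphi_s\|^2ds\le16$. By the Itô isometry and Cauchy–Schwarz,

$$2\alpha\le\|E_0G\|\sqrt{2q}+\sqrt{128\,\alpha(\sqrt2-1)}.$$

Let $q\to\infty$. □

## 4 Convergence Analysis

### 4.1 A recursion for one constraint

Let $\zeta_1,\dots,\zeta_T$ be independent $N(0,2)$ variables. We also write $\mu$ for the product of $\alpha e^h\,dh$ with their law, and $(\cdot,\cdot)$ for its inner product.

**Definition 4.1** *An* adapted system *is an orthonormal family $f_1,\dots,f_m$ of bounded continuous functions that vanish for $h>C(1+|\zeta|)$, such that $f_r$ depends only on $h,\zeta_1,\dots,\zeta_{r-1}$.*

A method determines an adapted system and vectors $b_t$ as follows. Start with $b_0=0$ and the empty system. At step $t$, put

$$H_t=h+|b_t|^2+\sum_rb_{t,r}(\zeta_r+2f_r),\qquad\Lambda_t=\psi_t(H_0,\dots,H_t). \tag{5}$$

If $\Lambda_t$ is outside the span of the current system, append its normalized Gram–Schmidt residual. Pad the earlier vectors with zeros, and set

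$$b_{t+1,r}=\sum_{s\le t}a_{ts}b_{s,r}+b_{t,r}\int\Lambda_t\,d\mu+\int\Lambda_t\,(f_r+\zeta_r/2)\,d\mu. \tag{6}$$

By induction the system remains adapted.

To justify this recursion we need a notion of small error on the edges of $\mathbb T$. An array $\epsilon_{ij}$, defined without reference to the root, is *negligible* if

$$\frac1n\,\mathbb E\sum_{j\sim0}\big[\,|\epsilon_{0j}|-\theta\omega_{0j}\big]_+^2\to0\qquad\text{for every }\theta>0.$$

Sums of negligible arrays are negligible. So is the reversed array $\epsilon_{ji}$, by Lemma 2.1(b). All the edge sums below have second moment $e^{o(n)}$, so events of probability $e^{-\Omega(n)}$ can be ignored.

**Lemma 4.1** *Let $f_1,\dots,f_m$ be an adapted system. After adding independent marks to $\mathbb T$, one can define orthonormal vectors $v_{i,1},\dots,v_{i,m}\in y_i^\perp$ and independent standard normal variables $Z_{ij,r}$, independent of the slacks, with the following properties. Functions of $(h,\zeta)$ are evaluated on an edge at $h=h_{ij}$ and $\zeta_r=Z_{ij,r}+Z_{ji,r}$.*

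*(a) The array $\langle g_{ij},v_{i,r}\rangle-Z_{ij,r}-f_r$ is negligible.*

*(b) For $\Lambda$ in the span of the system,*

$$\frac1n\sum_j\Lambda\,g_{0j}-\sum_r\Big(\int\Lambda(f_r+\zeta_r/2)\,d\mu\Big)v_{0,r}\to0\quad\text{in probability.}$$

*(c) The array $\langle v_{i,r},v_{j,s}\rangle$ is negligible. For each $L$, $\sup_{|\lambda_j|\le1}\big|n^{-1}\sum_{h_{0j}\le L}\lambda_jv_{j,r}\big|\to0$ in probability.*

**Proof** Give each vertex an independent uniform isometry $O_i:\mathbb R^{n-1}\to y_i^\perp$. Let $G_{ij}$ have the direction of $O_i^{-1}g_{ij}$ and an independent $\chi_{n-1}$ length. Generating the tree outwards shows that, given the slacks, all the $G_{ij}$ are independent standard Gaussian vectors. Let $A_i$ have rows $G_{ij}$, $j\sim i$.

For $r=1,\dots,m$, do the following at all vertices simultaneously.

1. Form the vector $\mathbf f_{i,r}$ of the values of $f_r$ on the edges at $i$. It is known because the system is adapted. Let $\Pi$ be the projection onto the span of $\mathbf f_{i,1},\dots,\mathbf f_{i,r}$.
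2. Reveal $A_i^{\top}\mathbf f_{i,r}$. Let $\hat v_{i,r}$ be its normalized component orthogonal to the earlier $\hat v_{i,s}$. If that component vanishes, choose an orthogonal unit vector by a fixed rule.
3. Reveal $A_i\hat v_{i,r}$. Put $Z_{i\cdot,r}=(I-\Pi)A_i\hat v_{i,r}+\Pi\tilde Z$, where $\tilde Z$ is a fresh standard Gaussian vector.

Each query is determined by earlier observations. Conditionally on those observations, the blocks of the $A_i$ orthogonal to all left and right queries remain independent standard Gaussian matrices. Hence the $Z_{ij,r}$ have the stated law. Set $v_{i,r}=O_i\hat v_{i,r}$.

At the root, (1) and the law of large numbers give

$$n^{-1}\langle\mathbf f_r,\mathbf f_s\rangle\to(f_r,f_s),\qquad n^{-1}\langle\mathbf f_s,Z_{0\cdot,r}\rangle\to\tfrac12\int f_s\zeta_r\,d\mu .$$

So the Gram–Schmidt vectors of the $\mathbf f_r$ are $u_r=\mathbf f_r/\sqrt n+o(1)$. By construction, $\langle u_s,A_0\hat v_r\rangle=0$ for $s<r$, while $\langle u_r,A_0\hat v_r\rangle$ has the $\chi_{n-r}$ law. Therefore

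$$n^{-1}\mathbb E|A_0\hat v_r-Z_{0\cdot,r}-\mathbf f_r|^2\to0.$$

This is (a) with $O_0G_{0j}$ in place of $g_{0j}$. It also gives (b) with the same replacement, since each $A_0^{\top}\mathbf f_s$ lies in the span of the $\hat v_r$.

Now $O_0G_{0j}=\rho_jg_{0j}$, where $\max_j|\rho_j-1|$ tends to zero in probability and is at most $1$ w.o.p. Lemma 2.2(d) then gives (a). Lemma 2.2(c) gives (b), because the support of $\Lambda$ has cost $O(n)$.

For (c), condition on all the Gaussian data, the slacks, $y_0$ and $O_0$. The isometries $O_j$ of the children are then independent, and each is uniform subject to the prescribed image of $G_{j0}$. If $k\ne j$ is the root or another child, the conditional mean of $|\langle v_{j,r},v_{k,s}\rangle|$ is therefore at most

$$|\langle v_{j,r},g_{j0}\rangle|/|g_{j0}|+(n-2)^{-1/2}.$$

By Lemmas 2.1(b) and 2.2(c), the squares of the first term have expected sum $O(1)$ over the edges with $h_{0j}\le L$. Thus these inner products tend to zero on average. This proves the second claim after squaring the sum. It also proves the first, because a bounded array need only be checked on $h_{0j}\le L$. □

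### 4.2 The mean-field limit

Call a continuous $\phi:\mathbb R^{t+1}\to\mathbb R$ a *test function* if

$$|\phi(h^0,\dots,h^t)|\le C\Big(1+\sum_s(h^s)^2\Big)\mathbf 1\Big\{\min_sh^s\le C+[h^0]_+/2\Big\}.$$

**Theorem 4.1** *For every $\alpha>0$, every method and every test function $\phi$,*

$$\frac1n\sum_{j\ne1}\phi\big(h_{1j}(x^0),\dots,h_{1j}(x^T)\big)\to\int\phi(H_0,\dots,H_T)\,d\mu\quad\text{in }L^1.$$

*Moreover, $|\delta_1^T|\to|b_T|$ in probability.*

**Proof** Non-neighbours contribute nothing for large $n$. By Lemma 2.1(a) we may work on $\mathbb T$. Apply Lemma 4.1 to the system generated by (5)–(6). We prove by induction that

$$d_0^t:=\delta_0^t-\sum_rb_{t,r}v_{0,r}\to0\quad\text{in probability.} \tag{7}$$

This holds for $t=0$. Assume it up to time $t$.

*Slacks.* By Lemma 2.3, the $d_i^s$ are bounded w.o.p. Lemma 2.2(d) makes $\langle g_{ij},d_i^s\rangle$ negligible. The arrays $(t_{ij}/c)|\delta_i^s|^2-|b_s|^2$ and $\langle\delta_i^s,\delta_j^s\rangle$ are bounded w.o.p., and they are negligible by (7) and Lemma 4.1(c). Inserting these facts and Lemma 4.1(a) into (2) shows that $h_{ij}(x^s)-H_s$ is negligible for $s\le t$.

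*Test functions.* We claim that

$$\frac1n\mathbb E\sum_j\big|\phi(h_{0j}(x^0),\dots,h_{0j}(x^t))-\phi(H_0,\dots,H_t)\big|\to0. \tag{8}$$

On the edges with $h_{0j}\le L$, negligibility gives mean-square convergence of the arguments. Continuity and quadratic growth then suffice.

On the remaining edges, for large $L$, the definition of a test function gives

$$|\phi(h^0,\dots,h^t)|\le C\big[\max_s|h^s-h^0|-\omega_{0j}/4\big]_+^2.$$

We have $|H_s-h|\le C(1+|\zeta|)$, and the actual slacks differ from the $H_s$ by negligible arrays. These edges therefore contribute at most $o(1)+C\int_L^\infty e^{h-h^2/C}dh$. Letting $L\to\infty$ proves (8).

*The next step.* Apply (8) to the bounded function $\psi_t$. It gives $n^{-1}\sum_j|\lambda_{0j}^t-\Lambda_t|^k\to0$ for $k=1,2$. The support of this difference has cost $O(n)$ by Lemma 2.3. By Lemma 2.2(c), we may thus replace $\lambda^t_{0j}$ by $\Lambda_t$ in (3).

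Lemma 4.1(b) evaluates the term containing $g_{0j}$. The coefficient of $\delta_0^t$ tends to $\int\Lambda_t\,d\mu$. The term $n^{-1}\sum_j\Lambda_t\delta_j^t$ tends to zero: truncate it to $h_{0j}\le L$, replace $\delta_j^t$ using (7) and Lemma 2.1(b), and apply Lemma 4.1(c). Projection removes the multiple of $y_0$. The result is (6), which proves (7) at time $t+1$.

Finally, (8) at time $T$ and the law of large numbers give the asserted limit. □

## 5 Optimal Methods and the Threshold

### 5.1 Realizing a control

The next result builds a method from any admissible pair. Its use of the tail norms in (4) is related to Lance's interpolation theorem [11].

**Proposition 5.1** *Let $(q,F)$ be admissible, with $q>0$, and let $\varepsilon>0$. There is a method with $2|b_T|^2=q$ such that, when the $\zeta_r$ are taken to be scaled increments of $B$,*

$$H_T=W+\tilde F+\vartheta,\qquad\|\tilde F-F\|\le\varepsilon,\quad\|\tilde F\|^2\le2q,\quad\sup|\vartheta|\le\varepsilon.$$

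**Proof** *Step 1 (Discretization).* Put $\beta=\sqrt{q/(2m)}$ and $\zeta_r=(B_{rq/m}-B_{(r-1)q/m})/\beta$. Let $E^k$ denote conditioning on $h,\zeta_1,\dots,\zeta_k$.

Take $\tilde F=(1-1/l)E^{m-l}F$. It is close to $F$ when $l$ is large and $m$ is a sufficiently large power of $2$. By (4),

$$\|\tilde F\|^2<4\beta^2m,\qquad\|\tilde F-E^k\tilde F\|^2<4\beta^2(m-k-1)\quad(k<m-l).$$

For $k\ge m-l$ the difference is zero. The strict inequalities allow us to replace $\tilde F$ by a nearby continuous, compactly supported function of $h,\zeta_1,\dots,\zeta_{m-l}$.

Put $D_1=E^0\tilde F$ and $D_r=(E^{r-1}-E^{r-2})\tilde F$ for $2\le r\le m$. These functions are orthogonal, sum to $\tilde F$, and satisfy

$$\sum_{r\ge k}\|D_r\|^2\le4\beta^2(m-k+1)\qquad(1\le k\le m).$$

*Step 2 (An adapted system).* Assigning mass greedily from $r=m$ downwards gives numbers $\pi_{kr}\ge0$, for $r\le k$, with $\sum_k\pi_{kr}=\|D_r\|^2$ and $\sum_r\pi_{kr}\le4\beta^2$. Omitting any zero $D_r$, put

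$$\tilde f_k=\frac1{2\beta}\sum_{r\le k}\frac{\pi_{kr}}{\|D_r\|^2}D_r.$$

Then $2\beta\sum_k\tilde f_k=\tilde F$. By Cauchy–Schwarz,

$$\Big\|\sum_kz_k\tilde f_k\Big\|^2=\frac1{4\beta^2}\sum_r\frac{(\sum_k\pi_{kr}z_k)^2}{\|D_r\|^2}\le|z|^2.$$

So the Gram matrix $Q$ of the $\tilde f_k$ satisfies $Q\preceq I$.

Choose continuous orthonormal functions $\chi_1(h),\dots,\chi_m(h)$ supported in $[0,1]$. For $L$ beyond the support of $\tilde F$ in the variable $h$, put

$$f_k=\tilde f_k+e^{-L/2}\sum_r\big(\sqrt{I-Q}\big)_{kr}\,\chi_r(h-L).$$

This is an adapted system. We have $2\beta\sum_kf_k=\tilde F+\vartheta$, where $\vartheta\to0$ uniformly as $L\to\infty$.

*Step 3 (The method).* Take $T=m$. Define recursively

$$\hat\zeta_r=\frac{h^r-h^{r-1}-\beta^2}\beta-2f_r(h^0,\hat\zeta_1,\dots,\hat\zeta_{r-1}),\qquad\psi_t=\beta f_{t+1}(h^0,\hat\zeta_1,\dots,\hat\zeta_t).$$

Each $\psi_t$ is bounded and continuous, and vanishes for $h^0\ge L+1$.

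We choose the coefficients so that $b_t$ consists of $t$ entries $\beta$ followed by zeros. If this holds up to time $t$, then (5) gives $\hat\zeta_r=\zeta_r$ and $\Lambda_t=\beta f_{t+1}$. Hence $b_{t+1,t+1}=\beta$ by (6). Since $b_1,\dots,b_t$ span $\mathbb R^t$, we can choose $a_{t1},\dots,a_{tt}$ to make the first $t$ entries equal to $\beta$ as well. Since $b_0=0$, we can then choose $a_{t0}$ to make the coefficients sum to $1$. Formula (5) now gives $H_T=W+\tilde F+\vartheta$. □

### 5.2 The main result

**Theorem 5.1** *Fix $c\in(0,1)$, $\alpha>0$ and $w\ge0$, and let $p=\lfloor\alpha n/\sigma_n\rfloor$. The following hold for the methods of Definition 2.2.*

*(I) For each method, $\mathcal P_w(x^T)$ converges in $L^1$ to a constant. The infimum of these constants over all methods is $V_w(\alpha)$.*

*(II) If $\alpha>\alpha_*$, this infimum is positive. For each method there is $\varepsilon>0$ such that, with probability tending to one, $x^T$ cannot be made feasible by deleting at most $\varepsilon p$ points.*

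*(III) If $\alpha<\alpha_*$, some method has the following property. After each point is moved by $O(n^{-1/2})$ according to the convex least-squares problem (9) below, $(1-o(1))p$ of the points form a feasible configuration, with probability tending to one.*

**Proof** (I) By Theorem 4.1 and exchangeability, the limit is $\int\Gamma(H_T)\,d\mu$. Write $b=b_T$, $q=2|b|^2$ and $t_r=2(b_1^2+\dots+b_r^2)$. For $b_r\ne0$, realize $\zeta_r$ as $(B_{t_r}-B_{t_{r-1}})/b_r$. Then $H_T=W+2\sum_rb_rf_r$. Let $F$ be the average of $2\sum_rb_rf_r$ over those $\zeta_r$ with $b_r=0$.

Orthonormality gives $\|F\|^2\le2q$. For $t_{k-1}\le t<t_k$, the averaged functions $f_1,\dots,f_k$ are known at time $t$. Hence

$$\|F-E_tF\|^2\le4\sum_{r>k}b_r^2\le2(q-t).$$

So $(q,F)$ is admissible, and Jensen's inequality shows that the limit is at least $V_w(\alpha)$.

For the converse, apply Proposition 5.1 with $\varepsilon\le1$. (If $q=0$, use the method that does not move.) Both $\Gamma(H_T)$ and $\Gamma(W+F)$ vanish outside

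$$\{W\le2\}\cup\{|F|\ge1\}\cup\{|\tilde F|\ge1\},$$

a set of measure at most $\alpha e^2+4q$. Since $\Gamma$ is Lipschitz, their integrals differ by $O(\varepsilon)$.

(II) Positivity is Lemma 3.1. For a given method, it implies that $\mu(h<L,\ H_T<0)>0$ for some $L$. By Theorem 4.1, with probability tending to one, at least $\varepsilon'np$ pairs with $h_{ij}<L$ are violated, for some $\varepsilon'>0$.

Let $N_i$ count the $j$ with $h_{ij}<L$. By (1), $\sum_iN_i^2\le Cn^2p$ with probability tending to one. Any $\varepsilon p$ points therefore meet at most $\sqrt{C\varepsilon}\,np$ such pairs. Take $\varepsilon$ small.

(III) By Remark 3.1, there are $\eta\in(0,1)$ and an admissible pair with $W+F\ge2\eta$. We choose, in this order, a level $L$, a radius $\rho$, and the accuracy $\varepsilon$ in Proposition 5.1.

*The level.* Put $D=\{H_T\le\eta+[h-L]_+/2\}$. Let $L\ge4$ and $\varepsilon\le1$. On $D\cap\{h>L\}$, either $W\le3h/4$ or $\tilde F\le-h/4$. The integral of $1+h$ over this set is thus at most a Gaussian tail plus $64q/L$. Fix $L$ to make this less than $\varepsilon_0$.

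*The radius.* For $d\in y_0^\perp$, put

$$J(d)=\{j:|\langle g_{0j},d\rangle|\ge(\eta+[h_{0j}-L]_+)/4\}.$$

The square of this threshold is at least $c_1\omega_{0j}$, for some $c_1=c_1(\eta,L)>0$. If $\omega(J(d))>\varepsilon_0n$, take a subset with cost between $\varepsilon_0n$ and $2\varepsilon_0n$. Lemma 2.2(b) then gives $c_1\varepsilon_0\le4|d|^2$.

We can therefore fix $\rho$ so small that $\omega(J(d))\le\varepsilon_0n$ whenever $|d|\le\rho$. We also require that changing vectors $\delta_i,\delta_j$ of length at most $\sqrt q$ by at most $2\rho$ changes the quadratic terms of (2) by at most $\eta/4$.

*The accuracy.* As $\varepsilon\to0$, both $\mu(H_T\le\eta)$ and $\int[\eta-H_T]_+^2\,d\mu$ tend to zero. Fix $\varepsilon$ small, and apply Theorem 4.1, using a continuous majorant for the indicator of $D$. With probability tending to one,

$$\omega(J_0)\le2\varepsilon_0n,\qquad\sum_j[\eta-h_{0j}(x^T)]_+^2<n\rho^2,\qquad|\delta_0^T|\le\sqrt q,$$

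where $J_0=\{j:h_{0j}(x^T)\le\eta+[h_{0j}-L]_+/2\}$.

*The correction.* Put $\beta_{ij}=\eta/4-h_{ij}(x^T)/2$, and let $d_i$ solve

$$\min\Big\{\sum_{j\sim i}[\beta_{ij}-\langle g_{ij},d\rangle]_+^2:\ d\in y_i^\perp,\ |d|\le\rho\Big\}. \tag{9}$$

On the events above, the minimum at the root is zero. Suppose instead that the residuals $r_j=[\beta_{0j}-\langle g_{0j},d_0\rangle]_+$ do not all vanish. They are supported in $J_0\cup J(d_0)$, so Lemma 2.2(b) gives $|\sum_jr_jg_{0j}|\ge\sqrt n|r|/2$. By optimality, $d_0$ has length $\rho$ and the direction of this sum. Hence

$$\tfrac12\rho\sqrt n\,|r|\le\sum_jr_j\langle g_{0j},d_0\rangle\le\sum_jr_j\beta_{0j}<\tfrac12\rho\sqrt n\,|r|,$$

a contradiction.

Return to the $p$ points. Keep those $i$ for which (9) has value zero and $|\delta_i^T|\le\sqrt q$. By Lemma 2.1(a) and Markov's inequality, only $o(p)$ points are lost, with probability tending to one.

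Let $z_i$ be the normalization of $x_i^T+d_i/\ell$. The normalizing factor is $1+O(1/n)$, and $g_{ij}\perp y_i$. For two retained neighbours, (2) therefore gives

$$h_{ij}(z)\ge h_{ij}(x^T)+\langle g_{ij},d_i\rangle+\langle g_{ji},d_j\rangle-\eta/4-o(1)\ge\eta/4-o(1).$$

The error is uniform in $i,j$. Non-neighbours also retain positive slack, so the retained points are feasible. □

**Remark 5.1** For the kissing number problem, $1/\sigma_n\sim\sqrt{3\pi n/8}\,(2/\sqrt3)^n$. The threshold of Theorem 5.1 is then at

$$\alpha_*\sqrt{3\pi/8}\;n^{3/2}(2/\sqrt3)^n$$

spheres, with $5.43<\alpha_*<13.26$.

## 6 Conclusion

For fixed-horizon methods with bounded multipliers and a random start, the best choice of individual constraint weights reduces to the control problem of Definition 3.1. Its constraints (4) have a simple meaning: a method can react to newly revealed information about a constraint only with the displacement it has yet to make.

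Several questions remain. The nearly optimal methods of Section 5 use momentum and multipliers of both signs. Theorem 4.1 describes every fixed schedule of the capped subgradient rule of [4], but we have not determined whether that rule approaches $\alpha_*$. Our impossibility result does not cover step sizes chosen from global information, exact subproblem solves, or iteration counts that grow with $n$. Finally, $\alpha_*$ is characterized exactly, but its numerical value is only bounded here.

## References

[1] E. Agoritsas, T. Maimbourg, and F. Zamponi, Out-of-equilibrium dynamical equations of infinite-dimensional particle systems I. *J. Phys. A*, **52**, 144002, 2019.

[2] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, **57**, 764–785, 2011.

[3] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, **325**, 333–366, 2014.

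[4] R. S. Burachik, C. Y. Kaya, and C. J. Price, A primal–dual penalty method via rounded weighted-$\ell_1$ Lagrangian duality. Preprint, 2020.

[5] M. Campos, M. Jenssen, M. Michelen, and J. Sahasrabudhe, A new lower bound for sphere packing. arXiv:2312.10026.

[6] M. Celentano, A. Montanari, and Y. Wu, The estimation error of general first order methods. *Proc. COLT*, 2020.

[7] A. El Alaoui, A. Montanari, and M. Sellke, Optimization of mean-field spin glasses. *Ann. Probab.*, **49**, 2922–2960, 2021.

[8] A. El Alaoui and M. Sellke, Algorithmic pure states for the negative spherical perceptron. *J. Stat. Phys.*, **189**, 2022.

[9] I. Gil Fernández, J. Kim, H. Liu, and O. Pikhurko, New lower bounds on kissing numbers and spherical codes in high dimensions. arXiv:2111.01255.

[10] M. Jenssen, F. Joos, and W. Perkins, On kissing numbers and spherical codes in high dimensions. *Adv. Math.*, **335**, 307–321, 2018.

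[11] E. C. Lance, Some properties of nest algebras. *Proc. London Math. Soc.*, **19**, 45–68, 1969.

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] T. Maimbourg, J. Kurchan, and F. Zamponi, Solution of the dynamics of liquids in the large-dimensional limit. *Phys. Rev. Lett.*, **116**, 015902, 2016.

[14] A. Manacorda and F. Zamponi, Gradient descent dynamics and the jamming transition in infinite dimensions. arXiv:2201.01161.

[15] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian. *Proc. FOCS*, 2019.

[16] A. Montanari and K. Zhou, Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.

[17] G. Parisi and F. Zamponi, Mean-field theory of hard sphere glasses and jamming. *Rev. Mod. Phys.*, **82**, 789–845, 2010.

[18] E. Subag, Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, **74**, 1021–1044, 2021.

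[19] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
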